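# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR DECONVOLVING KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let a sample be drawn from $Y=X+\varepsilon$, where the error $\varepsilon$ is independent of $X$ and has a known law. We give a short proof of the theorems of Fan (1991) on the pointwise asymptotic normality of deconvolving kernel estimators of the density of $X$ and its derivatives, centered at their means. The conditions on the error and the kernel are implied by Fan's. At points where the density $f_Y$ of $Y$ is positive, a single variance inequality covers both ordinary smooth and supersmooth errors, for all bandwidths with $h_n\to0$ and $nh_n\to\infty$. Positivity of $f_Y$ is used in the original proofs but is missing from the statements. We show that the ordinary smooth theorem can fail without it. A second short argument proves the supersmooth theorem as originally stated, at every point, for logarithmic bandwidths.

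KEY WORDS: Central limit theorem, deconvolution, kernel estimator, measurement error, variance lower bound.

Abbreviated title: A short proof of normality for deconvolution

AMS subject classification: Primary 62G07; secondary 60F05.

## 1. INTRODUCTION

Let $Y_1,\dots,Y_n$ be independent copies of

$$Y=X+\varepsilon, \tag{1.1}$$

where $X$ has an unknown density $f_X$, and $\varepsilon$ is independent of $X$ with a known characteristic function $\phi_\varepsilon$ that has no zeros. The observations have the density $f_Y(y)=Ef_X(y-\varepsilon)$. The model describes any quantity recorded with additive noise, and a confidence interval for $f_X(x)$ calls for the limit law of an estimator.

The deconvolving kernel estimator is due to Carroll and Hall (1988) and Stefanski and Carroll (1990). The limit theorems considered here are Theorems 2.1 and 2.2 of Fan (1991). Related results appear in Zhang (1990) and Fan and Liu (1997), which we know through the accounts of van Es and Uh (2004, 2005). The latter authors found the exact asymptotic variance for narrower classes of supersmooth errors, a question we do not take up.

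Fix a point $x$, an integer $l\ge0$, and a bounded, real, even Borel function $\phi_K$, the Fourier transform of the kernel. With bandwidth $h=h_n$, the estimator of $f_X^{(l)}(x)$ is

$$\hat f_n^{(l)}(x)=\frac1n\sum_{j=1}^n Z_{nj},\qquad Z_{nj}=\frac1{h^{1+l}}\,g_n\Big(\frac{x-Y_j}{h}\Big), \tag{1.2}$$

where

$$g_n(u)=\frac1{2\pi}\int_{-\infty}^\infty e^{-itu}\psi_n(t)\,dt,\qquad \psi_n(t)=\frac{(-it)^l\phi_K(t)}{\phi_\varepsilon(t/h)}. \tag{1.3}$$

Since $\psi_n(-t)=\overline{\psi_n(t)}$, the function $g_n$ is real. The error is called

i) *ordinary smooth* when $\phi_\varepsilon(t)$ behaves like a multiple of $t^{-\beta}$ as $t\to+\infty$;

ii) *supersmooth* when $|\phi_\varepsilon(t)|$ is of exact order $t^{\beta_0}\exp(-t^\beta/\gamma)$.

Fan verifies Lyapounov's condition by estimating three moments of $Z_{n1}$. In case i) this takes a decay bound for $g_n$ obtained by integration by parts, an extension of a lemma of Parzen, and Parseval's identity. In case ii) it takes an explicit lower bound for $|g_n|$, obtained by cutting (1.3) into three regions along two tuned sequences.

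We need none of these steps. The standardized estimator does not change when $g_n$ is multiplied by a positive constant, so only the shape of $g_n$ matters. When $f_Y(x)>0$, it is enough that some rescaling of $g_n$ converge boundedly to a continuous nonconstant function (Lemma 2.1). No rate of convergence is needed, and the limit need not be integrable. In case i) the limit is a Fourier transform, and in case ii) it is a cosine wave.

Both limits have precedents. The first is computed in Fan's proof. For the second, sines and cosines already occur in Fan's Lemma 2.3. Van Es and Uh (2004) treat the normalized integrand as a probability density concentrating at $1$, and van Es and Uh (2005) approximate the summands by cosines. Van Es and Gugushvili (2008) suggest, for numerical accuracy, leaving the normalizing integral unevaluated. What we add is the observation that bare pointwise convergence suffices, together with a treatment of the zeros of $f_Y$.

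## 2. ASYMPTOTIC NORMALITY

The assertion to be proved is

$$\frac{\hat f_n^{(l)}(x)-E\hat f_n^{(l)}(x)}{\sqrt{\operatorname{var}(\hat f_n^{(l)}(x))}}\xrightarrow{L}N(0,1). \tag{2.1}$$

Let $G_n$ be a positive multiple of $g_n$ such that $|G_n|\le M$, with $M$ independent of $n$. Write $\mu_n$ and $\sigma_n^2$ for the mean and variance of $G_n((x-Y)/h)$. The left side of (2.1) is a sum of $n$ i.i.d. centered variables with total variance $1$, each bounded by $2M/\sqrt{n\sigma_n^2}$. By Lindeberg's theorem, (2.1) therefore follows from

$$n\sigma_n^2\longrightarrow\infty. \tag{2.2}$$

**Lemma 2.1:** Let $f_X$ be continuous, $f_Y(x)>0$ and $h\to0$. If the uniformly bounded functions $G_n$ converge pointwise to a continuous nonconstant function $G$, then $\liminf \sigma_n^2/h>0$. In particular, (2.1) holds if $nh\to\infty$.

**Case I (ordinary smooth errors).**

**Assumption A:**

i) $t^\beta\phi_\varepsilon(t)\to c$ as $t\to+\infty$, for some $\beta\ge0$ and some complex $c\ne0$.

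ii) $0<\int_0^\infty t^{l+\beta}|\phi_K(t)|\,dt<\infty$.

Fan's Assumption $A_{l,l}$ implies Assumption A and the continuity of $f_X$. His conditions on the derivatives of $\phi_\varepsilon$, $\phi_K$ and $f_X$ are not needed.

**Theorem 2.1:** Let Assumption A hold, let $f_X$ be continuous, and let $f_Y(x)>0$. Then (2.1) holds whenever $h\to0$ and $nh\to\infty$.

**Remark 1:** This contains Fan's Theorem 2.1 once the hypothesis $f_Y(x)>0$ is written out. His proof uses that hypothesis through his formula (3.3), and the statement is false without it.

To see this, take $l=0$, $x=0$, $h=n^{-1/2}$, a standard exponential error, and $f_X(y)=ye^{-y}1_{[y>0]}$. Let $\phi_K$ be the characteristic function of an even $C^\infty$ density $K$ supported in $[-1,1]$ with $K(0)>0$. All of Fan's conditions hold, with $\beta=1$ and $c=i$. Here $g_n=K+K'/h$ and $f_Y(y)=\frac12y^2e^{-y}1_{[y>0]}$. Thus $Z_{n1}$ vanishes for $Y_1>h$ and is positive for $Y_1$ near $0$, so its variance is positive. However,

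$$P\big(\hat f_n^{(0)}(0)\ne0\big)\le nP(Y\le h)\le nh^3/6\longrightarrow0.$$

The left side of (2.1) then has an atom whose mass tends to $1$, and it cannot converge to $N(0,1)$.

**Case II (supersmooth errors).** Put $w(t)=t^{-\beta_0}\exp(t^\beta/\gamma)$, where $\beta,\gamma>0$ and $\beta_0$ is real.

**Assumption B:**

i) $c_1\le w(t)|\phi_\varepsilon(t)|\le c_2$ for all large $t$, where $c_1,c_2>0$.

ii) $\phi_\varepsilon(t)/|\phi_\varepsilon(t)|$ has a limit as $t\to+\infty$.

iii) $\phi_K$ vanishes outside $[-1,1]$, and $\phi_K(t)\ge c_3(1-t)^k$ on $[1-\delta,1)$, for some $c_3>0$, $k\ge0$ and $0<\delta<1$.

Fan's Assumption $B_{l,l}$ includes i), iii) with $k=l+3$, and the continuity of $f_X$. It also requires one of $\operatorname{Re}\phi_\varepsilon$ and $\operatorname{Im}\phi_\varepsilon$ to be negligible relative to the other at infinity. The dominant part then has no large zeros, so it eventually keeps one sign. Hence ii) holds, with limit $\pm1$ or $\pm i$.

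**Theorem 2.2:** Let Assumption B hold, let $f_X$ be continuous, and let $f_Y(x)>0$. Then (2.1) holds whenever $h\to0$ and $nh\to\infty$.

Fan's Theorem 2.2 concerns the bandwidths $h\sim d(\log n)^{-1/\beta}$, and the lower bound (3.7) in its proof carries the factor $f_Y(x)$. So the theorem above already contains all that his argument yields. For normal and Cauchy errors it applies at every $x$. His statement, however, also allows $f_Y(x)=0$, and the next theorem proves it in full.

**Theorem 2.3:** Let Assumption B hold. For every density $f_X$ and every $x$, (2.1) holds whenever $h\to0$ and $\log(1/h)=o(\log n)$. In particular it holds for $h\sim d(\log n)^{-1/\beta}$, with any $d>0$.

The bound on the summands also allows the variance to be estimated from the data, with no further condition on the bandwidth.

**Corollary 2.1:** Let $s_n^2=n^{-1}\sum_{j=1}^n(Z_{nj}-\hat f_n^{(l)}(x))^2$. Under the hypotheses of any of Theorems 2.1–2.3,

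$$\sqrt n\,\frac{\hat f_n^{(l)}(x)-E\hat f_n^{(l)}(x)}{s_n}\xrightarrow{L}N(0,1).$$

## 3. PROOFS

Throughout, $n$ is large, and $C$ denotes a positive constant, independent of $n$, that may change from line to line.

**Proof of Lemma 2.1:**

By Fatou's lemma, $f_Y(y)=Ef_X(y-\varepsilon)$ is lower semicontinuous, so $f_Y\ge b>0$ near $x$. Let $U$ be uniform on a bounded interval $J$ on which $G$ is not constant. Then

$$\sigma_n^2=h\int_{-\infty}^\infty (G_n(u)-\mu_n)^2f_Y(x-hu)\,du\ \ge\ hb|J|\,E(G_n(U)-\mu_n)^2\ \ge\ hb|J|\operatorname{var}G_n(U).$$

By bounded convergence, $\operatorname{var}G_n(U)\to\operatorname{var}G(U)>0$. The last assertion follows from (2.2). ∎

**Proof of Theorem 2.1:**

As $\phi_\varepsilon$ is continuous and has no zeros, A i) gives $1/|\phi_\varepsilon(s)|\le C(1+s^\beta)$ for $s>0$. Hence, for $t>0$,

$$|h^\beta\psi_n(t)|\le Ct^l(1+t^\beta)|\phi_K(t)|,\qquad h^\beta\psi_n(t)\longrightarrow c^{-1}(-it)^lt^\beta\phi_K(t).$$

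By A ii), dominated convergence and conjugate symmetry, $h^\beta\psi_n$ converges in $L^1(\mathbb R)$ to a nonzero function $\psi$. So the functions $G_n=h^\beta g_n$ are uniformly bounded and converge to $G(u)=(2\pi)^{-1}\int e^{-itu}\psi(t)\,dt$. The Fourier transform of a nonzero integrable function is continuous, vanishes at infinity and is not identically zero. Thus $G$ is not constant, and Lemma 2.1 applies. ∎

**Proof of Theorem 2.2:**

Let $a_n=\int_0^1|\psi_n(t)|\,dt$, so that $p_n=|\psi_n|/a_n$ is a probability density on $[0,1]$. Take

$$G_n(u)=\frac{\pi g_n(u)}{a_n}=\operatorname{Re}\int_0^1e^{-itu}\,\frac{\psi_n(t)}{a_n}\,dt,\qquad\text{so that } |G_n|\le1. \tag{3.1}$$

By B ii) and the positivity of $\phi_K$ on $[1-\delta,1)$, there is a constant $\omega$ with $|\omega|=1$ such that

$$\psi_n(t)/a_n=(\omega+o(1))\,p_n(t)\quad\text{uniformly on }[1-\delta,1). \tag{3.2}$$

The function $w$ eventually increases to infinity, and $1/\phi_\varepsilon$ is bounded on bounded sets. So B i) gives, for each fixed $r\in(0,1]$,

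$$|\psi_n(t)|\le Cw(r/h)\ \text{ on }[0,r],\qquad |\psi_n(t)|\ge C^{-1}\phi_K(t)\,w(t/h)\ \text{ on }[1-\delta,1). \tag{3.3}$$

For fixed $1-\delta<r<s<1$ it follows that

$$\int_0^rp_n(t)\,dt\le\frac{C\,w(r/h)}{w(s/h)\int_s^1\phi_K(t)\,dt}\longrightarrow0.$$

Thus $p_n$ converges weakly to the point mass at $1$. By (3.1) and (3.2), $G_n(u)\to\operatorname{Re}(\omega e^{-iu})$ for every $u$, and Lemma 2.1 applies. ∎

**Proof of Theorem 2.3:**

We use the classical fact that an entire function $F$ with $|F|\le1$ on the upper half-plane satisfies

$$\log|F(i)|\le\int_{-\infty}^\infty\log|F(y)|\,\nu(dy),\qquad \nu(dy)=\frac{dy}{\pi(1+y^2)}. \tag{3.4}$$

This is the sub-mean-value property of $\log|F|$, carried from the disc to the half-plane (Garnett (1981), Chapter II, Section 4). Using it to bound a band-limited function from below on a prescribed set is a standard device in harmonic analysis; see Havin and Jöricke (1994).

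Keep the notation of (3.1)–(3.3), which involve no hypothesis on $f_X$ or $x$, and set

$$F_n(z)=\frac1{4a_n}\int_{-1}^1e^{i(1-t)z/h}\psi_n(t)\,dt-\frac{\mu_n}2e^{iz/h}.$$

This function is entire, and $|F_n|\le1$ on the upper half-plane. For real $y$ it equals $\frac12e^{iy/h}(G_n(y/h)-\mu_n)$, so $E|F_n(x-Y)|^2=\sigma_n^2/4$.

Since $f_Y$ is a density, there are $b>0$ and a Borel set $S$ with $\theta=\nu(S)>0$ such that $f_Y(x-y)\ge b$ for $y\in S$. By (3.4), the bound $\log|F_n|\le0$ and Jensen's inequality,

$$|F_n(i)|^{2/\theta}\le\exp\Big(\frac1\theta\int_S\log|F_n|^2\,d\nu\Big)\le\frac1\theta\int_S|F_n|^2\,d\nu\le\frac{\sigma_n^2}{4\pi b\theta}. \tag{3.5}$$

It remains to bound $|F_n(i)|$ from below. At $z=i$, the range $t<1-\delta$ and the term containing $\mu_n$ together contribute at most $e^{-\delta/h}$ in modulus. So (3.2) gives

$$|F_n(i)|\ge\frac18\int_{1-\delta}^1e^{-(1-t)/h}p_n(t)\,dt-e^{-\delta/h}.$$

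Keep only the range $1-\eta\le t<1$, where $\eta=h^{1+\beta}$. There $(1-t)/h\le h^\beta$ and $(1-t^\beta)/h^\beta=O(h)$, so both $e^{-(1-t)/h}$ and $w(t/h)/w(1/h)$ tend to $1$ uniformly. By (3.3) with $r=1$ and B iii), $p_n(t)\ge C^{-1}(1-t)^k$ on this range. Therefore

$$|F_n(i)|\ge C^{-1}\eta^{k+1}-e^{-\delta/h}\ge\eta^{k+2}.$$

With (3.5), this gives $\sigma_n^2\ge h^N$ for some fixed $N$. Since $\log(1/h)=o(\log n)$, (2.2) follows. ∎

**Proof of Corollary 2.1:**

Put $\xi_{nj}=(Z_{nj}-EZ_{nj})/\sqrt{n\operatorname{var}Z_{n1}}$. Then

$$\frac{s_n^2}{\operatorname{var}Z_{n1}}=\sum_{j=1}^n\xi_{nj}^2-\frac1n\Big(\sum_{j=1}^n\xi_{nj}\Big)^2.$$

Each theorem was proved through (2.2). The first sum has mean $1$ and variance at most $nE\xi_{n1}^4\le4M^2/(n\sigma_n^2)\to0$. The subtracted term is nonnegative and has mean $1/n$. So the ratio tends to $1$ in probability, and Slutsky's theorem completes the proof. ∎
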